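# Sparse Random Convex Programs: Generalization by Counting Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campi and Carè bounded the number of independent scenarios needed for an $L_1$-regularized convex min-max program to generalize. Their proof rests on the exact feasibility theorem of Campi and Garatti, followed by a Chernoff estimate. We prove the same bound, with the same constants and under their assumptions of convexity and well-posedness of the algorithm, from Helly's theorem and the binomial formula. Many subsamples reproduce the solution, whereas on average few subsamples give a poor solution that passes the test of all the remaining scenarios. Comparing the two counts proves the theorem, and degenerate problems need no separate treatment. A weighted count also gives the robustness-loss curve of Campi and Carè. Their sharper implicit formulas, which the count does not reach, are recovered in an appendix by known methods.

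**Key words.** scenario optimization, $L_1$-regularization, sample complexity, Helly's theorem, double counting

**AMS subject classifications.** 90C15, 90C25, 52A35

## 1. Introduction

Let $L(x,\delta)$ be the real-valued loss incurred by a decision $x\in\mathbb R^d$ when an uncertain parameter, with distribution $\mathbb P$ on a set $\Delta$, takes the value $\delta$. Decisions are restricted to a set $\mathcal X\subseteq\mathbb R^d$.

ASSUMPTION 1. *The set $\mathcal X$ is closed and convex, and $L(\cdot,\delta)$ is convex for every $\delta$.*

Given independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ with distribution $\mathbb P$, a random convex program [5] takes the form

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N}L(x,\delta^{(i)}).\tag{1.1}$$

A decision $x_N^*$ and a cost $L_N^*$ computed from the scenarios are said to generalize at level $\epsilon$ when the following holds.

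GENERALIZATION PROPERTY 1. *The inequality $L(x_N^*,\delta)\le L_N^*$ is valid on a set $\Delta_\epsilon\subseteq\Delta$ of probability at least $1-\epsilon$.*

For (1.1), the number of scenarios that secures this property with high confidence is linear in $d$ [8]. Campi and Carè [7] use $L_1$-regularization to select a subspace of dimension $q<d$ and then optimize over it. Their main result [7, Theorem 3.2] gives an explicit sample size, which for the lasso is only logarithmic in $d$. Our purpose is to give a short and self-contained proof of that result.

**Earlier proofs.** The argument in [7] is a union bound over the subspaces that can be selected. On each of them it invokes [8, Theorem 1], and it then estimates the resulting binomial tail by Chernoff's inequality. The difficulty lies in [8], where a moment problem is solved for fully supported programs and all other programs, degenerate ones included, are reduced to that case. Calafiore [3] has a short version of the moment argument, which requires the minimal set of scenarios that determines the solution to be unique. In [4] he removes this requirement, at the price of one more binomial term, through a finite-population theorem and a passage to the limit.

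Sample compression offers more elementary arguments. If $k$ scenarios determine the solution, a union bound over the $k$-subsets [6, 12] gives a sample size with an extra factor $\ln(1/\epsilon)$. Bousquet et al. [2] remove this factor by grouping the sample into blocks, but their bound has $k\ln4$ where [7] has $k-1$. Closest to our argument are those of Berger [1] and of Paccagnan and Tirlea [15], who compare the sample with smaller samples. Both attach a single compression set to each sample, and both need an additional reduction to cover ties or atoms.

**The use of all subsamples.** We count all the subsamples that reproduce the solution. Only a lower bound on their number is needed, so it does not matter whether the determining set is unique or has exactly $k$ elements. The sum over subsamples has a closed form, and the sample size of [7] can be read off from it.

Comparing a sample with its subsamples is an old idea. Besides [1, 2, 15], it underlies the sampling bounds of Clarkson and Shor [11], Chazelle and Friedman [10], and Gärtner and Welzl [13]. The use of Helly's theorem and of a tie-break rule follows [5], and the union bound over subspaces is that of [7]. Our contribution is the short route from these ideas to the theorem.

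**Structure of the paper.** Section 2 recalls the algorithm. Section 3 states the theorem and contains its entire proof. Section 4 and Appendix A are complements, on the robustness-loss curve and on the implicit formulas of [7], respectively.

## 2. The $L_1$-regularized optimization scheme

### 2.1. The regularized program

Let $A$ be a $p\times d$ matrix with rows $a_h^T$, and let $b\in\mathbb R^p$ be such that $Ax=b$ is solvable. For $r\ge0$, consider

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N}L(x,\delta^{(i)})\quad\text{subject to}\quad\|Ax-b\|_1\le r.\tag{2.1}$$

The lasso is the case in which $A$ is the identity and $b=0$.

### 2.2. The algorithm

The algorithm $L_1$–RCA of [7] has three steps.

(a) Before sampling, fix an integer $q$ with $s<q<d$, where $s=\dim\{x:Ax=b\}$.

(b) Let $x_N^*(r)$ solve (2.1). Let $\mathcal Z(r)$ be the affine subspace defined by those equations $a_h^Tx=b_h$ that $x_N^*(r)$ satisfies. Take the largest $\bar r$ with $\dim\mathcal Z(\bar r)=q$.

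(c) Return the solution $x_N^*$ and the value $L_N^*$ of

$$\min_{x\in\mathcal Z(\bar r)\cap\mathcal X}\ \max_{i=1,\dots,N}L(x,\delta^{(i)}).\tag{2.2}$$

## 3. Theory: The sample size for generalization

**Notation.** We write $[N]=\{1,\dots,N\}$ and $f_i(x)=L(x,\delta^{(i)})$. For a nonempty index set $I$, let $F_I=\max_{i\in I}f_i$. The Euclidean norm is $\|\cdot\|$. The *risk* of a pair $(x,t)$ is

$$V(x,t)=\mathbb P\{\delta:L(x,\delta)>t\},$$

so Generalization Property 1 says that $V(x_N^*,L_N^*)\le\epsilon$. As in [7, 8], measurability of the quantities that occur is taken for granted.

**Well-posedness.** The next two assumptions, taken from [7], ensure that the algorithm has an output.[^1]

ASSUMPTION 2. *Almost surely, the programs (2.1), $r\ge0$, and the program (2.2) have unique solutions.*

ASSUMPTION 3. *Almost surely, $m(r)=\dim\mathcal Z(r)$ has no upward jump larger than one and tends to $d$ as $r\to\infty$.*

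[^1]: This is a separate statement, [7, Theorem 3.1], and we recall why it holds. The value $v(r)$ of (2.1) is convex and nonincreasing, hence upper semicontinuous on $[0,\infty)$. Suppose that $r_n\to r$ and $\|x_N^*(r_n)-x_N^*(r)\|\ge\rho>0$. On the segments joining these solutions, the points at distance $\rho$ from $x_N^*(r)$ accumulate at a second solution for $r$, contrary to Assumption 2. So the path is continuous and $m$ is lower semicontinuous. The set $\{r:m(r)\le q\}$ is therefore closed. It contains $0$ and is bounded, and at its maximum $m=q$ by Assumption 3.

**Candidate subspaces.** Let $\mathcal S$ be the family of all $q$-dimensional affine subspaces defined by some of the equations $a_h^Tx=b_h$. It contains $\mathcal Z(\bar r)$ and does not depend on the scenarios. Put $\alpha=p-d+q$. Since $d-p\le s<q<d$, we have $1\le\alpha<p$. Each member of $\mathcal S$ is defined by $d-q$ of the $p$ equations, and $\ln\alpha!\ge\int_1^\alpha\ln u\,du=\alpha\ln\alpha-\alpha+1$. Hence

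$$|\mathcal S|\le\binom p{d-q}=\binom p\alpha\le\frac{p^\alpha}{\alpha!}\le\frac1e\Big(\frac{pe}\alpha\Big)^\alpha.\tag{3.1}$$

**Generalization result.** The statement to be proved is [7, Theorem 3.2].

THEOREM 3.1. *Let Assumptions 1–3 hold, let $\epsilon,\beta\in(0,1)$, and suppose that*

$$N\ge\frac2\epsilon\left[\ln\frac1\beta+q+(p-d+q)\ln\frac{pe}{p-d+q}\right].\tag{3.2}$$

*Then the output of $L_1$–RCA has Generalization Property 1 with $\mathbb P^N$-probability at least $1-\beta$.*

REMARK 3.1 (what the proof uses). The only external result is Helly's theorem [14]: *if finitely many convex subsets of a $q$-dimensional affine space have empty intersection, then some $q+1$ or fewer of them have empty intersection.* Programs built on part of the sample may have several solutions or none, and $\mathbb P$ may have atoms.

*Proof of Theorem 3.1.* Fix $\mathcal Z\in\mathcal S$ and put $C=\mathcal Z\cap\mathcal X$. If $F_I$ attains its minimum on $C$, let $L_I$ be the minimum and $x_I$ the minimizer of least norm. This point is well defined because the minimizers form a closed convex set. It depends only on the scenarios indexed by $I$. Write $(\bar x,\bar L)=(x_{[N]},L_{[N]})$, and let $E$ be the event that $\bar x$ exists and $V(\bar x,\bar L)>\epsilon$.

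*Step 1: if $\bar x$ exists, at least $2^{N-q-1}$ sets $I$ satisfy $(x_I,L_I)=(\bar x,\bar L)$.* Let

$$K_i=\{x\in C:\ f_i(x)<\bar L,\ \text{ or }\ f_i(x)=\bar L\text{ and }\|x\|<\|\bar x\|\}.$$

This set is convex. Indeed, a point $z$ strictly between $x,y\in K_i$ has $f_i(z)\le\bar L$, and equality forces $f_i(x)=f_i(y)=\bar L$, whence $\|z\|<\|\bar x\|$.

The intersection $\bigcap_{i\in I}K_i$ consists of the $x\in C$ with $F_I(x)<\bar L$, or with $F_I(x)=\bar L$ and $\|x\|<\|\bar x\|$. As $F_I(\bar x)\le\bar L$, it is empty exactly when $(x_I,L_I)=(\bar x,\bar L)$. In particular it is empty for $I=[N]$. By Helly's theorem it is empty for some index set $B$ with $|B|\le q+1$, and hence for every $I\supseteq B$.

*Step 2: counting.* For nonempty $I\subseteq[N]$, let $E_I$ be the event that $x_I$ exists, $V(x_I,L_I)>\epsilon$, and $f_j(x_I)\le L_I$ for all $j\in[N]\setminus I$. Conditioning on the scenarios in $I$ gives $\mathbb P^N(E_I)\le(1-\epsilon)^{N-|I|}$. By Step 1, whenever $E$ occurs, at least $2^{N-q-1}$ of the events $E_I$ occur. Thus

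$$2^{N-q-1}\,\mathbb P^N(E)\le\sum_{I\ne\emptyset}\mathbb P^N(E_I)\le\sum_{I\subseteq[N]}(1-\epsilon)^{N-|I|}=(2-\epsilon)^N,$$

that is,

$$\mathbb P^N(E)\le2^{q+1}(1-\epsilon/2)^N\le e^{\,q+1-N\epsilon/2}.\tag{3.3}$$

*Step 3: summing over subspaces.* Almost surely, the output $(x_N^*,L_N^*)$ is the pair $(\bar x,\bar L)$ of some $\mathcal Z\in\mathcal S$. By (3.1) and (3.3),

$$\mathbb P^N\{V(x_N^*,L_N^*)>\epsilon\}\le\Big(\frac{pe}\alpha\Big)^\alpha e^{\,q-N\epsilon/2}.$$

Condition (3.2) says precisely that the right-hand side is at most $\beta$. ∎

REMARK 3.2 (comparison with [1]). With $k=q+1$, the first inequality in (3.3) can also be deduced from the known bounds $\binom Nk\binom nk^{-1}(1-\epsilon)^{N-n}$, $k\le n\le N$, by taking a weighted average over $n$; see [1] and [4, (17)]. So the gain lies in the proof and not in the numerical value. Step 2 needs no distinguished compression set, no decomposition into disjoint events, no choice of $n$, and no estimate of a ratio of binomial coefficients.

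REMARK 3.3 (the implicit formula). It is noted in [7, Remark 3.5] that (3.2) can be replaced by the weaker condition

$$\binom p{d-q}\sum_{i=0}^q\binom Ni\epsilon^i(1-\epsilon)^{N-i}\le\beta.\tag{3.4}$$

The count above does not give this refinement. Appendix A proves it by a different argument.

## 4. The robustness-loss curve

Let $L_{(\ell)}^*$ be the $\ell$th largest of the losses $f_1(x_N^*),\dots,f_N(x_N^*)$, counted with multiplicity. For $\beta\in(0,1)$, put

$$g=\ln\frac1\beta+\alpha\ln\frac{pe}\alpha,\qquad\epsilon_\ell=\frac{\ell-1+g+\sqrt{g^2+2(\ell-1)g}}N.\tag{4.1}$$

The following is [7, Theorem 5.1], proved there through a moment problem.

THEOREM 4.1. *Let Assumptions 1–3 hold and let $1\le h\le N-q$. With $\mathbb P^N$-probability at least $1-h\beta$, we have $V(x_N^*,L_{(\ell)}^*)\le\epsilon_\ell$ for all $\ell=q+1,\dots,q+h$.*

*Proof.* It suffices to bound the probability of failure by $\beta$ for one $\ell$, and we may assume $\epsilon_\ell<1$. Fix $\mathcal Z\in\mathcal S$ and keep the notation of the previous proof. When $x_I$ exists and $|I|\ge\ell$, let $t_I$ be the $\ell$th largest of the values $f_i(x_I)$, $i\in I$. Write $\bar t=t_{[N]}$.

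Suppose that $\bar x$ exists. The set $B$ of Step 1 can be chosen among the active indices, those with $f_i(\bar x)=\bar L$. Indeed, if $y$ belonged to all active $K_i$, then $\bar x+\lambda(y-\bar x)$ would belong to every $K_i$ for small $\lambda>0$. So Helly's theorem applies to the active $K_i$ alone.

Order the indices by decreasing $f_i(\bar x)$, with those of $B$ first, and let $T$ consist of the first $\ell$. Since $\ell\ge q+1$, we have $T\supseteq B$, and so

$$T\subseteq I\subseteq[N]\ \Longrightarrow\ (x_I,t_I)=(\bar x,\bar t)\ \text{ and }\ f_j(x_I)\le t_I\text{ for all }j\in[N]\setminus I.\tag{4.2}$$

Repeat Step 2 for the sets with $|I|\ge\ell$, with $t_I$ in place of $L_I$ and $\epsilon_\ell$ in place of $\epsilon$. This time give $I$ the weight $\theta^{|I|}(1-\theta)^{N-|I|}$, where $0<\theta<1$. The supersets of $T$ have total weight $\theta^\ell$. With $\mu=N\epsilon_\ell$, we obtain

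$$\mathbb P^N\{\bar x\text{ exists and }V(\bar x,\bar t)>\epsilon_\ell\}\le\theta^{-\ell}\big(1-(1-\theta)\epsilon_\ell\big)^N\le\theta^{-\ell}e^{-(1-\theta)\mu}.$$

By (4.1), $g>1$, $\mu>\ell$, and $(\mu-\ell+1)^2=2g\mu$. Take $\theta=\ell/\mu$. Since $\ln u\le(u-1/u)/2$ for $u\ge1$, the logarithm of the last bound is

$$\ell\ln\frac\mu\ell-\mu+\ell\le-\frac{(\mu-\ell)^2}{2\mu}=1-g-\frac{2\ell-1}{2\mu}\le1-g.$$

By (3.1), $|\mathcal S|\le\beta e^{g-1}$, so summing over $\mathcal S$ completes the proof. ∎

## 5. Concluding remarks

The proof of Theorem 3.1 explains the terms of (3.2). The factor $2/\epsilon$ appears because a typical subsample leaves out half of the scenarios, and these act as a test set. The term $q$ pays for keeping the scenarios supplied by Helly's theorem, and the last term pays for the choice of subspace.

The regularization path enters only through the fact that $\mathcal Z(\bar r)\in\mathcal S$. Under Assumption 1, both theorems therefore hold for any data-dependent choice of a subspace in $\mathcal S$, provided that the minimum in step (c) is attained and the minimizer of least norm is returned.

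## Appendix A. The implicit formulas

This appendix is not used above. It shows that the conditions (3.8) and (5.4) of [7], which serve there for numerical work, can also be proved without quoting [8]. The methods are known: the moment computation follows [7, section 5] and [3, 9], and the removal of degeneracy by perturbation goes back to [8].

PROPOSITION A.1. *Under Assumptions 1–3, for $q+1\le\ell\le N$ and $\epsilon\in(0,1)$,*

$$\mathbb P^N\{V(x_N^*,L_{(\ell)}^*)>\epsilon\}\le\binom p{d-q}\sum_{i=0}^{\ell-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{A.1}$$

Condition (3.4) forces $N\ge q+1$, and $L_N^*\ge L_{(q+1)}^*$. Hence the case $\ell=q+1$ shows that (3.4) can replace (3.2) in Theorem 3.1.

*Proof.* Fix $\mathcal Z\in\mathcal S$ with $C\ne\emptyset$. By (3.1), it suffices to show that the sum in (A.1) bounds the probability that $\bar x$ exists and $V(\bar x,\bar t)>\epsilon$.

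*The regular case.* Suppose that $x_I$ always exists and that, for every $x$, the distribution of $L(x,\delta)$ has no atoms. Extend the sample to an infinite independent sequence. For $n\ge\ell$, call an $\ell$-subset $T$ of $[n]$ *leading* if $f_j(x_T)<t_T$ for all $j\in[n]\setminus T$.

If $T$ is leading, then $F_{[n]}\ge F_T$ with equality at $x_T$. It follows that $(x_T,t_T)=(x_{[n]},t_{[n]})$, and that the losses at $x_{[n]}$ indexed by $T$ strictly exceed the others. So at most one set is leading. Almost surely one exists, by (4.2) with $n$ in place of $N$, because $f_j(x_T)=t_T$ has probability zero for each fixed $T$ and $j\notin T$.

Let $W=1-V(x_{[\ell]},t_{[\ell]})$. Summing over the possible leading sets gives $\binom n\ell\,\mathbb E[W^{n-\ell}]=1$ for all $n\ge\ell$. In the same way, for every integer $k\ge0$,

$$\mathbb E\big[(1-V(\bar x,\bar t))^k\big]=\binom N\ell\,\mathbb E[W^{N-\ell+k}]=\binom N\ell\Big/\binom{N+k}\ell.$$

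These are the moments of the $\mathrm{Beta}(N-\ell+1,\ell)$ distribution, and moments determine a distribution on $[0,1]$. Thus $V(\bar x,\bar t)$ is distributed as the $\ell$th smallest of $N$ independent uniform variables on $[0,1]$. The probability that it exceeds $\epsilon$ is the sum in (A.1).

*The general case.* Attach to each scenario an independent variable $u$, uniform on $[0,1]$. For $\eta>0$, consider the loss

$$L^\eta(x,\delta,u)=L(x,\delta)+\eta\|x\|^2+\eta^2u.$$

It is convex and coercive in $x$ and its distribution has no atoms, so the regular case applies. Let $x^\eta$, $t^\eta$, and $V^\eta$ be the corresponding solution, $\ell$th largest loss, and risk. Whenever $\bar x$ exists,

$$\bar L+\eta\|x^\eta\|^2\le F_{[N]}(x^\eta)+\eta\|x^\eta\|^2\le\bar L+\eta\|\bar x\|^2+\eta^2.$$

Let $\eta\to0$ along a sequence. The points $x^\eta$ stay bounded, and each limit point minimizes $F_{[N]}$ on $C$ and has norm at most $\|\bar x\|$. Hence $x^\eta\to\bar x$, and $t^\eta\to\bar t$ by continuity.

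If $L(\bar x,\delta)>\bar t$, then $L^\eta(x^\eta,\delta,u)>t^\eta$ for all small $\eta$. Fatou's lemma gives $V(\bar x,\bar t)\le\liminf V^\eta$. By Fatou's lemma again, the probability that $\bar x$ exists and $V(\bar x,\bar t)>\epsilon$ is at most $\liminf\Pr\{V^\eta>\epsilon\}$, which is the sum in (A.1). ∎

## References

[1] G. O. Berger, *Improved compression bounds for scenario decision making*, arXiv:2501.08884, 2025.

[2] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound*, in Proceedings of the Conference on Learning Theory, 2020; arXiv:2005.11818.

[3] G. C. Calafiore, *Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification*, arXiv:2609.01355, 2026.

[4] G. C. Calafiore, *Foundations and limits of risk guarantees for scenario decisions*, arXiv:2612.34351, 2026.

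[5] G. Calafiore and M. C. Campi, *Uncertain convex programs: Randomized solutions and confidence levels*, Math. Program., 102 (2005), pp. 25–46.

[6] G. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control, 51 (2006), pp. 742–753.

[7] M. C. Campi and A. Carè, *Random convex programs with $L_1$-regularization: Sparsity and generalization*, SIAM J. Control Optim., 51 (2013), pp. 3532–3557.

[8] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim., 19 (2008), pp. 1211–1230.

[9] A. Carè, S. Garatti, and M. C. Campi, *Scenario min-max optimization and the risk of empirical costs*, SIAM J. Optim., 25 (2015), pp. 2061–2080.

[10] B. Chazelle and J. Friedman, *A deterministic view of random sampling and its use in geometry*, Combinatorica, 10 (1990), pp. 229–249.

[11] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., 4 (1989), pp. 387–421.

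[12] S. Floyd and M. Warmuth, *Sample compression, learnability, and the Vapnik–Chervonenkis dimension*, Machine Learning, 21 (1995), pp. 269–304.

[13] B. Gärtner and E. Welzl, *A simple sampling lemma: Analysis and applications in geometric optimization*, Discrete Comput. Geom., 25 (2001), pp. 569–590.

[14] E. Helly, *Über Mengen konvexer Körper mit gemeinschaftlichen Punkten*, Jahresber. Deutsch. Math.-Verein., 32 (1923), pp. 175–176.

[15] D. Paccagnan and M. Tirlea, *Preferent compression bounds are tight*, arXiv:2609.36030, 2026.
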